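# The Adversarial Consistency of Surrogate Risks for Each Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Niles-Weed characterized the margin losses that are adversarially consistent for all data distributions at once. We determine what happens for each distribution separately, with no assumption on the data. Our main result is an exact formula for the trade-off between excess adversarial classification risk and excess adversarial surrogate risk. It gives a necessary and sufficient condition for consistency, the size of the failure when the condition is violated, and the best concave excess risk bound. As an application, we show that the usual convex losses are adversarially consistent for all but countably many class priors, whatever the class-conditional distributions. We also compute their worst-case rate, with its constant, at almost every prior.

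## 1 Introduction

Small perturbations of an input can change the prediction of an accurate classifier. Adversarial training defends against such attacks by minimizing the worst value of a surrogate loss $\phi$ over an $\epsilon$-ball around each example. The loss is *adversarially consistent* for a distribution if every sequence that minimizes this objective also minimizes the probability of error under attack.

Let $C_\phi^*(\eta)=\inf_\alpha\,[\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)]$. Frank and Niles-Weed [8] proved that $\phi$ is adversarially consistent for all distributions if and only if $C_\phi^*(1/2)<\phi(0)$. Every convex loss fails this test. Their theorem does not say on which distributions such a loss fails, how badly it fails, or how fast the error converges when it succeeds. Frank later answered the first question for absolutely continuous data [5] and gave upper bounds for the other two [6]. This paper answers all three questions through a single identity.

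**Our Contributions:**

- In Section 4 we prove the following result.

  **Informal Theorem.** *Let $\phi$ be any loss allowed in [8], and fix any distribution and any $\epsilon>0$. Let $\mu$ be the law of the conditional probability of the label $+1$ under an equilibrium attack. Write $\Delta$ and $\Delta_\phi$ for the excess adversarial classification and surrogate risks. For every $\lambda\ge0$,*
  $$\sup_f\big[\Delta(f)-\lambda\Delta_\phi(f)\big]=\int\Big(\max(\eta,1-\eta)-\lambda\big(\phi(0)-C_\phi^*(\eta)\big)\Big)_+d\mu(\eta).$$
  *The loss is adversarially consistent for this distribution if and only if $C_\phi^*(\eta)<\phi(0)$ for $\mu$-almost every $\eta$.*

  The theorem of [8] follows by taking the worst distribution. We also show that the criterion of [5], uniqueness of the adversarial Bayes classifier, does not extend beyond absolutely continuous data.

- In Section 5 we specialize to convex losses. We remove a transport map hypothesis from a linear bound of [6], as conjectured there, and find exact rates under a noise condition. For the logistic loss and arbitrary class-conditional distributions, excess surrogate risk $\delta$ implies excess error $O(\delta^{1/3})$ at almost every prior. The average of the bound over the prior is at most $6\delta^{1/3}$, and the exponent cannot be improved.

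## 2 Related Works

Consistency and excess risk bounds without an adversary are treated in [4, 17, 20]. Adversarial calibration and consistency over restricted function classes are studied in [1, 2, 3]. Meunier et al. [14] showed that convex losses are not adversarially consistent, using scores that take tiny values of both signs. Our lower bound develops their idea.

The closest works are [8] and two papers of Frank. In [5], she considers absolutely continuous data and losses with $C_\phi^*(1/2)=\phi(0)$. For such losses that are consistent in the standard sense, adversarial consistency is equivalent to uniqueness of the adversarial Bayes classifier *up to degeneracy* [7], and also to $\mu(\{1/2\})=0$. That paper gives a sufficient condition without absolute continuity, but its proof of necessity needs this assumption.

In [6], Frank proves a linear excess risk bound when $C_\phi^*(1/2)<\phi(0)$ or when an optimal attack has bounded noise, and shows that its constant is within a factor of two of the worst case. She also proves a nonlinear distribution-dependent bound, as well as bounds with an additive error for attacks induced by transport maps. Our upper bound follows her strategy of comparing the two risks along the couplings of an optimal attack. The new ingredients are a sharp pointwise inequality and a construction that attains it for every distribution.

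We rely on the minimax theory of Frank and Niles-Weed [9], which extends that of Pydi and Jog [15]; see also [13]. The attack that is optimal for all losses at once comes from [9], and is an analogue of the least favorable pairs of Huber and Strassen [11]. The representation of a Bayes risk as a function of the prior in Section 5.2 is classical when there is no adversary [16]. Section 5.3 uses a first variation, in the spirit of [10].

## 3 Problem Setup

Section 3.1 defines the risks and records two facts about losses. Section 3.2 constructs the measure $\mu$.

### 3.1 Surrogate Risks

A data distribution is a pair of Borel measures $\mathbb P_0,\mathbb P_1$ on $\mathbb R^d$ whose masses sum to one. They describe the labels $-1$ and $+1$ respectively. Fix a norm and a radius $\epsilon>0$, and let $B(x)$ be the closed $\epsilon$-ball around $x$. Put
$$S_\epsilon(g)(x)=\sup_{B(x)}g,\qquad I_\epsilon(g)(x)=\inf_{B(x)}g .$$
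For Borel $g$ these functions are universally measurable [9, Theorem 1], and we integrate them against completed measures. Throughout, we make the same assumption on the loss as [8].

**Assumption 1.** The loss $\phi:\mathbb R\to[0,\infty)$ is continuous and non-increasing, and tends to $0$ at $+\infty$.

The adversarial classification and surrogate risks of a Borel function $f:\mathbb R^d\to\mathbb R$ are
$$R^\epsilon(f)=\int S_\epsilon(\mathbf 1_{f\le0})\,d\mathbb P_1+\int S_\epsilon(\mathbf 1_{f>0})\,d\mathbb P_0,$$
$$R_\phi^\epsilon(f)=\int S_\epsilon(\phi(f))\,d\mathbb P_1+\int S_\epsilon(\phi(-f))\,d\mathbb P_0 .$$
Denote their infima by $R_*^\epsilon$ and $R_{\phi,*}^\epsilon$, and set $\Delta=R^\epsilon-R_*^\epsilon$ and $\Delta_\phi=R_\phi^\epsilon-R_{\phi,*}^\epsilon$.

**Definition 1.** The *consistency modulus* of $\phi$ for the distribution $\mathbb P_0,\mathbb P_1$ is
$$\omega(\delta)=\sup\Big\{\limsup_n\Delta(f_n):\ \limsup_n\Delta_\phi(f_n)\le\delta\Big\},\qquad\delta\ge0 .$$
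The loss is *adversarially consistent for this distribution* if $\omega(0)=0$.

For $\eta\in[0,1]$, the conditional risks are
$$C(\eta,\alpha)=\eta\mathbf 1_{\alpha\le0}+(1-\eta)\mathbf 1_{\alpha>0},\qquad C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha).$$
Their infima over $\alpha$ are $C^*(\eta)=\min(\eta,1-\eta)$ and $C_\phi^*(\eta)$. Our results involve the two non-negative functions
$$w(\eta)=1-C^*(\eta),\qquad D(\eta)=\phi(0)-C_\phi^*(\eta).$$
The first is the excess error when both labels are misclassified. The second is the excess surrogate risk of the score $0$. For convex losses, $D((1+\theta)/2)$ is the $\psi$-transform of [4].

Both $w$ and $D$ are convex and symmetric about $1/2$. A *centered interval* is a subinterval of $[0,1]$ that is symmetric about $1/2$. It may be empty or a single point.

**Lemma 1.**

1. *The ratio $D/w$ is non-decreasing on $[1/2,1]$. Hence $\{D=0\}$ and the sets $\{w>\lambda D\}$, $\lambda\ge0$, are centered intervals.*
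2. *There are non-decreasing functions $\alpha_N:[0,1]\to[-N,N]$, non-positive on $[0,1/2)$ and non-negative on $[1/2,1]$, such that $\phi(0)\ge C_\phi(\eta,\alpha_N(\eta))\to C_\phi^*(\eta)$ for every $\eta$.*

The proof is in Appendix A.

### 3.2 Minimax Theorems and Equilibrium Attacks

An *attack* is a pair of Borel measures $\gamma_0,\gamma_1$ on $\{(x,z):\|x-z\|\le\epsilon\}$ such that $\gamma_i$ has first marginal $\mathbb P_i$. Write $\mathbb P_i'$ for the second marginals, $\mathbb P'=\mathbb P_0'+\mathbb P_1'$, and $\eta'=d\mathbb P_1'/d\mathbb P'$. Since $S_\epsilon(g)(x)\ge g(z)$ for $z\in B(x)$, every attack satisfies
$$R_*^\epsilon\ge\int C^*(\eta')\,d\mathbb P',\qquad R_{\phi,*}^\epsilon\ge\int C_\phi^*(\eta')\,d\mathbb P'.\tag{1}$$
The attack is *$\phi$-optimal* if the second inequality is an equality.

**Theorem 1** ([9, Theorems 6, 8 and 9]). *Let $\phi$ satisfy Assumption 1, and extend it to $\pm\infty$ by its limits. There are a Borel function $f^*:\mathbb R^d\to[-\infty,\infty]$ and an attack for which $R_\phi^\epsilon(f^*)=\int C_\phi^*(\eta')\,d\mathbb P'$.*

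The statement in [9] uses $\infty$-Wasserstein balls. The two forms agree because the infimum defining that distance is attained [12, Theorem 2.6].

**Definition 2.** An *equilibrium* consists of an attack, with second marginals $\mathbb P_0^*,\mathbb P_1^*$, and an everywhere defined Borel function $\eta^*:\mathbb R^d\to[0,1]$ such that:

- **(E1)** $d\mathbb P_1^*=\eta^*\,d\mathbb P^*$, where $\mathbb P^*=\mathbb P_0^*+\mathbb P_1^*$.
- **(E2)** For $\gamma_1$-a.e. $(x,z)$, the point $z$ minimizes $\eta^*$ over $B(x)$. For $\gamma_0$-a.e. $(x,z)$, it maximizes $\eta^*$ over $B(x)$.

**Lemma 2.** *Every distribution has an equilibrium.*

This fact is due to [9], and Appendix B derives it from Theorem 1. Fix any equilibrium, and let $\mu$ be the law of $\eta^*$ under $\mathbb P^*$. The next lemma is also implicit in [5, 9].

**Lemma 3.** *If $\alpha:[0,1]\to\mathbb R$ is non-decreasing, then (E2) holds with $\alpha\circ\eta^*$ in place of $\eta^*$, and*
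$$R^\epsilon(\alpha\circ\eta^*)=\int C(\eta,\alpha(\eta))\,d\mu,\qquad R_\phi^\epsilon(\alpha\circ\eta^*)=\int C_\phi(\eta,\alpha(\eta))\,d\mu .$$
*Moreover, $R_*^\epsilon=\int C^*d\mu$ and $R_{\phi,*}^\epsilon=\int C_\phi^*\,d\mu$. In particular, the equilibrium attack is $\phi$-optimal.*

*Proof.* A point that minimizes or maximizes $\eta^*$ over a ball does the same for $\alpha\circ\eta^*$. So each supremum in the two risks is attained at $z$ for $\gamma_i$-a.e. $(x,z)$, and (E1) gives the displayed formulas. Taking $\alpha(\eta)=\eta-1/2$ gives $R_*^\epsilon\le\int C^*d\mu$. Taking $\alpha=\alpha_N$ and applying dominated convergence gives $R_{\phi,*}^\epsilon\le\int C_\phi^*\,d\mu$. The reverse inequalities are (1). ∎

## 4 Adversarially Consistent Losses for a Given Distribution

Consider the mass that an attack brings to a point with conditional probability $\eta$. If the score is optimal on all the balls involved, the classification and surrogate costs are $(C^*(\eta),C_\phi^*(\eta))$. If the score instead oscillates around zero, both labels are misclassified and the costs are close to $(1,\phi(0))$. We first show that no other behavior is worse than both of these. We then show that a single function can realize the worse of the two for all $\eta$ simultaneously.

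### 4.1 A Pointwise Inequality

Fix $\lambda\ge0$ and define
$$b(\alpha)=\begin{cases}1-\lambda\phi(\alpha)&\alpha\le0,\\ \max\{-\lambda\phi(\alpha),\,1-\lambda\phi(0)\}&\alpha>0.\end{cases}$$

**Lemma 4.** *For all $\eta\in[0,1]$ and $\alpha\in\mathbb R$,*
$$\eta\,b(\alpha)+(1-\eta)\,b(-\alpha)\le\max\{C^*(\eta)-\lambda C_\phi^*(\eta),\ 1-\lambda\phi(0)\}.$$

*Proof.* Call the left side $L$. Both sides are invariant under $(\eta,\alpha)\mapsto(1-\eta,-\alpha)$, so assume $\alpha\ge0$. Then $b(-\alpha)=1-\lambda\phi(-\alpha)\le1-\lambda\phi(0)$. If $b(\alpha)=1-\lambda\phi(0)$, the claim follows.

Otherwise $b(\alpha)=-\lambda\phi(\alpha)$, and so $L=1-\eta-\lambda C_\phi(\eta,\alpha)$. For $\eta\ge1/2$ this is at most $C^*(\eta)-\lambda C_\phi^*(\eta)$. For $\eta<1/2$, the relation $(1-\eta)^2=\eta^2+(1-2\eta)$ gives
$$\begin{aligned}(1-\eta)L&=\eta\big(\eta-\lambda C_\phi(\eta,-\alpha)\big)+(1-2\eta)\big(1-\lambda\phi(-\alpha)\big)\\&\le\eta\big(C^*(\eta)-\lambda C_\phi^*(\eta)\big)+(1-2\eta)\big(1-\lambda\phi(0)\big).\end{aligned}$$
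The weights $\eta$ and $1-2\eta$ are non-negative and sum to $1-\eta$, which proves the claim. ∎

**Proposition 1.** *For every $\phi$-optimal attack, every $\lambda\ge0$, and every $f$ with $R_\phi^\epsilon(f)<\infty$,*
$$\Delta(f)-\lambda\Delta_\phi(f)\le\int\big(w(\eta')-\lambda D(\eta')\big)_+d\mathbb P'.$$

*Proof.* Let $z\in B(x)$ and suppose that $S_\epsilon(\phi(f))(x)$ is finite. We claim that
$$S_\epsilon(\mathbf 1_{f\le0})(x)-\lambda S_\epsilon(\phi(f))(x)\le b(f(z)).\tag{2}$$
The left side is always at most $1-\lambda\phi(f(z))$, which settles the case $f(z)\le0$. If $f>0$ on all of $B(x)$, the left side is at most $-\lambda\phi(f(z))$. If $f(z)>0$ but $f\le0$ somewhere in $B(x)$, it is at most $1-\lambda\phi(0)$. This proves (2).

Integrate (2) against $\gamma_1$, and integrate (2) for $-f$ against $\gamma_0$. Since $\mathbf 1_{f>0}\le\mathbf 1_{-f\le0}$, Lemma 4 gives
$$\begin{aligned}R^\epsilon(f)-\lambda R_\phi^\epsilon(f)&\le\int\big[\eta'b(f)+(1-\eta')b(-f)\big]d\mathbb P'\\&\le\int\Big[C^*(\eta')-\lambda C_\phi^*(\eta')+\big(w(\eta')-\lambda D(\eta')\big)_+\Big]d\mathbb P'.\end{aligned}$$
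Finally, $\int C^*(\eta')\,d\mathbb P'\le R_*^\epsilon$ by (1), and $\int C_\phi^*(\eta')\,d\mathbb P'=R_{\phi,*}^\epsilon$ by optimality. ∎

### 4.2 Worst-Case Sequences

For the lower bound, we want to turn each zero of a score into an error for both labels. The zero set may be a single point, so it is not enough to modify the score there. We first approximate the score by a continuous function, which makes it small on an open set. We use the classical insertion theorem [18]: *if $\ell\le m$ are real functions on a metric space, with $\ell$ upper semicontinuous and $m$ lower semicontinuous, then some continuous $g$ satisfies $\ell\le g\le m$.*

**Proposition 2.** *Let $\alpha:[0,1]\to\mathbb R$ be non-decreasing. There are bounded continuous functions $f_n$ with*
$$\limsup_nR_\phi^\epsilon(f_n)\le\int C_\phi(\eta,\alpha(\eta))\,d\mu,\tag{3}$$
$$\liminf_nR^\epsilon(f_n)\ge\int\big[\eta\mathbf 1_{\alpha(\eta)\le0}+(1-\eta)\mathbf 1_{\alpha(\eta)\ge0}\big]d\mu.\tag{4}$$

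*Proof.* Let $F=\alpha\circ\eta^*$, $u=I_\epsilon(F)$, $v=S_\epsilon(F)$, and $M=\max|\alpha|$. By Lemma 3,
$$u(x)=F(z)\quad\gamma_1\text{-a.e.},\qquad v(x)=F(z)\quad\gamma_0\text{-a.e.}\tag{5}$$
We construct one function for each $\theta\in(0,1)$ and then let $\theta\to0$.

*Step 1: a continuous approximation.* By Lusin's theorem there are compact sets $K_0,K_1$ with $\mathbb P_i(K_i^c)\le\theta$ such that $u|_{K_1}$ and $v|_{K_0}$ are continuous. Define
$$\ell(z)=\max\big(\{\alpha(0)\}\cup\{u(x):x\in K_1\cap B(z)\}\big),$$
$$m(z)=\min\big(\{\alpha(1)\}\cup\{v(x):x\in K_0\cap B(z)\}\big).$$
Then $\ell\le F\le m$. If $z_k\to z$ and $x_k\in K_1\cap B(z_k)$, a subsequence of $x_k$ converges to some $x\in K_1\cap B(z)$, and along it $u(x_k)\to u(x)\le\ell(z)$. Hence $\ell$ is upper semicontinuous. In the same way, $m$ is lower semicontinuous.

Choose a continuous $g$ with $\ell\le g\le m$. Then $\alpha(0)\le g\le\alpha(1)$, and
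$$I_\epsilon(g)\ge u\ \text{ on }K_1,\qquad S_\epsilon(g)\le v\ \text{ on }K_0.\tag{6}$$

*Step 2: comparison of $g$ and $F$ under the attack.* By (5) and (6), we have $g(z)\le F(z)$ for $\gamma_0$-a.e. $(x,z)$ with $x\in K_0$. Thus $\mathbb P_0^*(g>F)\le\theta$. Since $g\le\alpha(1)$, the set $\{g>F\}$ lies in $\{\eta^*<1\}$. For every $s\in(0,1)$, condition (E1) therefore gives
$$\mathbb P_1^*(g>F)\le\frac{\theta}{1-s}+\mathbb P^*(s<\eta^*<1).$$
Letting $\theta\to0$ and then $s\to1$ shows that $\mathbb P_1^*(g>F)\to0$. By symmetry, $\mathbb P_0^*(g<F)\to0$. Consequently,
$$\begin{aligned}\mathbb P_1(I_\epsilon(g)\le0)+\mathbb P_0(S_\epsilon(g)\ge0)&\ge\mathbb P_1^*(g\le0)+\mathbb P_0^*(g\ge0)\\&\ge\mathbb P_1^*(F\le0)+\mathbb P_0^*(F\ge0)-o(1).\end{aligned}\tag{7}$$

*Step 3: oscillation.* Let $g_k(z)=g(z)+\theta\sin(kz_1)$, where $z_1$ is the first coordinate of $z$. Suppose that $I_\epsilon(g)(x)\le0$. Because $\epsilon>0$ and $g$ is continuous, $\{g<\theta\}\cap\operatorname{int}B(x)$ is a non-empty open set. For all large $k$ it contains a point with $\sin(kz_1)=-1$, and so $I_\epsilon(g_k)(x)<0$. Similarly, $S_\epsilon(g)(x)\ge0$ implies $S_\epsilon(g_k)(x)>0$ for all large $k$.

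By Fatou's lemma we can choose $k$ so that $f=g_k$ satisfies
$$R^\epsilon(f)\ge\mathbb P_1(I_\epsilon(f)<0)+\mathbb P_0(S_\epsilon(f)>0)\ge\mathbb P_1(I_\epsilon(g)\le0)+\mathbb P_0(S_\epsilon(g)\ge0)-\theta.\tag{8}$$
Together with (7) and (E1), this gives (4) as $\theta\to0$.

Since $|f-g|\le\theta$ and $|f|\le M+1$, relation (6) gives
$$R_\phi^\epsilon(f)\le\int\phi(u-\theta)\,d\mathbb P_1+\int\phi(-v-\theta)\,d\mathbb P_0+2\theta\,\phi(-M-1).$$
By dominated convergence, (5) and (E1), the right side tends to $\int C_\phi(\eta,\alpha(\eta))\,d\mu$. This proves (3). ∎

The functions $f_n$ can also be taken to be ReLU networks. Indeed, approximate $f$ locally uniformly by networks truncated to $[-M-1,M+1]$. The surrogate risks converge by dominated convergence. The strict inequalities defining the middle term of (8) hold eventually at each $x$ where they hold for $f$, so Fatou's lemma applies again.

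### 4.3 Adversarial Consistency

Define
$$G(\lambda)=\int(w-\lambda D)_+\,d\mu,\qquad\Omega(\delta)=\inf_{\lambda\ge0}\,[\lambda\delta+G(\lambda)].$$
The two propositions combine to give our main result.

**Theorem 2.** *Let $\phi$ satisfy Assumption 1, let $\epsilon>0$, and let $\mathbb P_0,\mathbb P_1$ be any data distribution.*

1. *For every $\lambda\ge0$,*
$$\sup_{f:\,R_\phi^\epsilon(f)<\infty}\big[\Delta(f)-\lambda\Delta_\phi(f)\big]=G(\lambda).$$
2. *We have $\omega\le\Omega$. For every centered interval $J\supseteq\{D=0\}$,*
$$\omega\Big(\int_JD\,d\mu\Big)=\Omega\Big(\int_JD\,d\mu\Big)=\int_Jw\,d\mu .$$
3. *The worst limiting excess error along minimizing sequences of $R_\phi^\epsilon$ is*
$$\omega(0)=\int_{\{C_\phi^*=\phi(0)\}}\max(\eta,1-\eta)\,d\mu(\eta).$$
*Hence $\phi$ is adversarially consistent for $\mathbb P_0,\mathbb P_1$ if and only if $C_\phi^*(\eta)<\phi(0)$ for $\mu$-a.e. $\eta$.*

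*Proof.* Let $J$ be any centered interval. By Lemma 1, the function $\alpha_N\mathbf 1_{J^c}$ is non-decreasing. For this function, the integrand in (4) equals $1$ on $J$ and is at least $C^*$ elsewhere. The integrand in (3) equals $\phi(0)$ on $J$ and converges boundedly to $C_\phi^*$ elsewhere.

For each $N$, use Proposition 2 to choose one function $f_N$ that meets both bounds to within $1/N$. Subtracting the optimal risks from Lemma 3, we obtain
$$\limsup_N\Delta_\phi(f_N)\le\int_JD\,d\mu,\qquad\liminf_N\Delta(f_N)\ge\int_Jw\,d\mu.\tag{9}$$

For Item 1, the upper bound is Proposition 1 applied to the equilibrium attack. The lower bound is (9) with $J=\{w>\lambda D\}$.

Item 1 implies $\omega\le\Omega$. Let $J\supseteq\{D=0\}$ and put $\delta_J=\int_JD\,d\mu$. By (9), $\omega(\delta_J)\ge\int_Jw\,d\mu$, so it remains to prove $\Omega(\delta_J)\le\int_Jw\,d\mu$. If $J=[0,1]$, take $\lambda=0$. Otherwise let $r=\inf_{J^c}D/w$. By Lemma 1, $D/w\le r$ on $J$.

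- If $r>0$, take $\lambda=1/r$. Then $G(\lambda)=\int_J(w-\lambda D)\,d\mu$, so $\lambda\delta_J+G(\lambda)=\int_Jw\,d\mu$.
- If $r=0$, then $J=\{D=0\}$ and $\delta_J=0$. By dominated convergence, $G(\lambda)\to\int_Jw\,d\mu$ as $\lambda\to\infty$.

This proves Item 2. Item 3 is the case $J=\{D=0\}$, together with $w\ge1/2$. ∎

Both main results of [8] are special cases. The function $D$ is smallest at $1/2$, and $\mathbb P_0=\mathbb P_1$ has the equilibrium $\eta^*\equiv1/2$ in which no mass moves. So Item 3 shows that $\phi$ is consistent for all distributions exactly when $C_\phi^*(1/2)<\phi(0)$. For the $\rho$-margin loss we have $D=w$, and $G(1)=0$ gives the bound $\Delta\le\Delta_\phi$.

**Corollary 1.** *Every $f$ with finite surrogate risk satisfies $\Delta(f)\le\Omega(\Delta_\phi(f))$. If a continuous concave function $\Gamma:[0,\infty)\to[0,\infty)$ has the same property, then $\Gamma\ge\Omega$. If $\mu$ has no atoms, then $\omega=\Omega$ everywhere.*

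*Proof.* The bound follows from Item 1. For $\delta>0$, let $t\mapsto\lambda t+c$ be a supporting line of $\Gamma$ at $\delta$. Then $\lambda\ge0$ because $\Gamma\ge0$, and $c\ge G(\lambda)$ by Item 1. Hence $\Gamma(\delta)\ge\Omega(\delta)\ge\Omega(0)$, and continuity of $\Gamma$ covers $\delta=0$.

If $\mu$ has no atoms, the numbers $\delta_J$ fill the interval $[0,\int D\,d\mu]$. To the right of this interval, both functions equal $G(0)=\int w\,d\mu$. ∎

The adversarial Bayes classifier is *unique up to degeneracy* if every Borel set lying between the intersection and the union of two optimal sets is optimal [5, 7]. Without absolute continuity, this property does not imply consistency.

**Example 1.** On $\mathbb R$, let $\mathbb P_1$ put mass $1/4$ at $\epsilon$ and mass $1/4$ uniformly on $(\epsilon,2\epsilon)$. Let $\mathbb P_0$ be its mirror image. Move both atoms to $0$, leave the rest in place, and let $\eta^*$ equal $0$, $1/2$ and $1$ on $z<0$, $z=0$ and $z>0$ respectively. This is an equilibrium with $\mu(\{1/2\})=1/2$. Thus $\omega(0)\ge1/4$ for every convex loss.

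Every classifier errs on at least one atom, and $R_*^\epsilon=1/4$. So a Borel set is optimal exactly when it contains $(0,3\epsilon)$ and is disjoint from $(-3\epsilon,0)$. The adversarial Bayes classifier is therefore unique up to degeneracy.

## 5 Quantitative Bounds for Convex Losses

A convex loss has $D(1/2)=0$. If it is differentiable at $0$ with $\phi'(0)<0$, then $\partial_\alpha C_\phi(\eta,0)\ne0$ for $\eta\ne1/2$, and so
$$\{D=0\}=\{1/2\}.\tag{10}$$
The common convex losses satisfy the stronger condition
$$D(1/2+t)\sim c\,|t|^q\quad\text{as }t\to0,\qquad c>0,\ q\ge1.\tag{11}$$
Here $(c,q)=(2,2)$ for the logistic loss $\log(1+e^{-\alpha})$ and for the exponential loss. For the squared hinge loss $(c,q)=(4,2)$, and for the hinge loss $(c,q)=(2,1)$. Convexity itself is not used below.

### 5.1 Exact Rates

Let $t\in[0,1/2]$ satisfy $D(1/2+t)>0$, and take $\lambda=(1/2+t)/D(1/2+t)$. By Lemma 1, $(w-\lambda D)_+$ vanishes when $|\eta-1/2|\ge t$ and is at most $1/2+t$ otherwise. Proposition 1 then shows that every $\phi$-optimal attack satisfies
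$$\Delta(f)\le\Big(\frac12+t\Big)\left[\frac{\Delta_\phi(f)}{D(1/2+t)}+\mathbb P'\big(|\eta'-1/2|<t\big)\right].\tag{12}$$
Frank [6] proved this inequality, without the factor $1/2+t$ on the first term, for attacks induced by transport maps. She conjectured that the maps are unnecessary, and (12) confirms the conjecture for this bound. The same choice of $\lambda$ gives
$$\Omega(\delta)\le\frac{\delta}{D(1/2+t)}+\mu(J_t),\qquad J_t=[1/2-t,\,1/2+t].\tag{13}$$

Under a noise condition of Tsybakov type [19], Theorem 2 gives the rate together with its constant.

**Proposition 3.** *Assume (11), and suppose that $\mu(J_t)=(A+o(1))\,t^\kappa$ as $t\to0$, where $A\ge0$ and $\kappa>0$. Then*
$$\lim_{\delta\to0}\frac{\omega(\delta)}{\delta^{\kappa/(\kappa+q)}}=\frac12\,A^{q/(\kappa+q)}\Big(\frac{\kappa+q}{c\kappa}\Big)^{\kappa/(\kappa+q)}.$$

*Proof.* If $A=0$, apply (13) with $t=L\delta^{1/(\kappa+q)}$. The upper limit is at most $1/(cL^q)$, and $L$ is arbitrary.

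Suppose $A>0$, and let $\delta_t=\int_{J_t}D\,d\mu$. Integration by parts gives
$$\delta_t\sim c\Big(t^q\mu(J_t)-q\int_0^ts^{q-1}\mu(J_s)\,ds\Big)\sim\frac{cA\kappa}{\kappa+q}\,t^{\kappa+q}.$$
By Theorem 2, $\omega(\delta_t)=\int_{J_t}w\,d\mu\sim At^\kappa/2$.

Given $\delta$, define $t$ by $\delta=cA\kappa\,t^{\kappa+q}/(\kappa+q)$. For fixed $\theta\in(0,1)$ and small $\delta$, we have $\delta_{(1-\theta)t}\le\delta\le\delta_{(1+\theta)t}$. Since $\omega$ is non-decreasing and $\theta$ is arbitrary, $\omega(\delta)\sim At^\kappa/2$. Substituting for $t$ proves the claim. ∎

For $q=2$ and $\kappa\ge1$, the nonlinear bound of [6] has order $\delta^{1/4}\sqrt{\log(1/\delta)}$. When $A>0$, the true order is $\delta^{\kappa/(\kappa+2)}$. Without an adversary, the same noise condition gives the exponent $(\kappa+1)/(\kappa+q)$ [4]. Proposition 3 shows that this faster rate is lost for every $\epsilon>0$.

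### 5.2 Almost Every Prior

The noise condition with $\kappa=1$ holds automatically at almost every class prior. Fix arbitrary probability measures $\mathbb Q_0,\mathbb Q_1$. For $p\in(0,1)$, consider the distribution
$$\mathbb P_1=p\,\mathbb Q_1,\qquad\mathbb P_0=(1-p)\,\mathbb Q_0 .$$
Write $\omega_p$ and $\Omega_p$ for the corresponding functions, and $V(p)$ for the optimal adversarial classification risk. As an infimum of affine functions, $V$ is concave. Its one-sided derivatives $V'_\pm$ therefore agree outside a countable set, and $V'_+$ has a finite derivative $V''$ almost everywhere.

**Theorem 3.** *Let $\phi$ satisfy Assumption 1 and (10).*

1. *For every $p\in(0,1)$,*
$$\omega_p(0)=p(1-p)\big(V'_-(p)-V'_+(p)\big).$$
*Thus $\phi$ is adversarially consistent exactly at the priors where $V$ is differentiable, and so at all but countably many priors.*
2. *If (11) holds, then at every $p$ where $V''(p)$ exists,*
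$$\lim_{\delta\to0}\frac{\omega_p(\delta)}{\delta^{1/(q+1)}}=\frac12\Big(\frac{q+1}{c}\Big)^{1/(q+1)}\Big(16p^2(1-p)^2|V''(p)|\Big)^{q/(q+1)}.$$
3. *For all $\delta\ge0$ and $t\in(0,1/2]$,*
$$\int_0^1\Omega_p(\delta)\,dp\le\frac{\delta}{D(1/2+t)}+8t .$$

*Proof.* Take an equilibrium $(\gamma_0,\gamma_1,\eta^*)$ for $p=1/2$. Let $\nu$ be twice the law of $1-\eta^*$ under $\mathbb P^*$, so that $\nu$ has mass $2$. Put $Z_p(r)=p(1-r)+(1-p)r$.

Consider the attack $(2(1-p)\gamma_0,\,2p\gamma_1)$ and the function
$$\eta_p^*=\frac{p\,\eta^*}{p\,\eta^*+(1-p)(1-\eta^*)}.$$
They form an equilibrium for the prior $p$. Indeed, (E1) is immediate, and (E2) holds because $\eta_p^*$ is an increasing function of $\eta^*$. The associated law $\mu_p$ is the image of $Z_p(r)\,d\nu(r)$ under the map
$$r\mapsto\frac{p(1-r)}{Z_p(r)}=\frac12+\frac{p-r}{2Z_p(r)}.$$
In particular,
$$\mu_p(J_t)=\int Z_p(r)\,\mathbf 1\{|p-r|\le2tZ_p(r)\}\,d\nu(r).\tag{14}$$

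By Lemma 3, $V(p)=\int\min\{p(1-r),(1-p)r\}\,d\nu(r)$. As a function of $p$, the integrand has slope $1-r$ for $p<r$ and slope $-r$ for $p>r$. Hence, for $0<p_1\le p_2<1$,
$$\nu([p_1,p_2])=V'_-(p_1)-V'_+(p_2).\tag{15}$$

Theorem 2 and (14) give $\omega_p(0)=\frac12\mu_p(\{1/2\})=p(1-p)\,\nu(\{p\})$. Together with (15), this proves Item 1.

If $V''(p)$ exists, then (15) gives $\nu([p-s,p+s])=2s|V''(p)|+o(s)$. The set in (14) lies in $[p-2t,p+2t]$, where $Z_p(r)=2p(1-p)+O(t)$. It therefore lies between two intervals centered at $p$ with radii $4p(1-p)t+O(t^2)$. It follows that
$$\mu_p(J_t)=\big(16p^2(1-p)^2|V''(p)|+o(1)\big)\,t,$$
and Proposition 3 with $\kappa=1$ proves Item 2.

The function $p\mapsto\Omega_p(\delta)$ is Borel, since the infimum defining it can be taken over rational $\lambda$. As $Z_p\le1$, Fubini's theorem and (14) give $\int_0^1\mu_p(J_t)\,dp\le4t\,\nu([0,1])=8t$. Integrating (13) proves Item 3. ∎

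For the logistic loss, Pinsker's inequality gives $D(1/2+t)\ge2t^2$. Taking $t=\delta^{1/3}/2$ for $0<\delta\le1$, we obtain
$$\int_0^1\Omega_p(\delta)\,dp\le6\,\delta^{1/3},\qquad\lim_{\delta\to0}\frac{\omega_p(\delta)^3}{\delta}=48\,p^4(1-p)^4V''(p)^2\quad\text{for a.e. }p .$$
The first bound does not depend on the class-conditional distributions, the dimension, the norm, or the radius.

**Example 2.** On $\mathbb R$, let $\mathbb Q_1=N(a,1)$ and $\mathbb Q_0=N(-a,1)$ with $a>\epsilon$. Translate each class by $\epsilon$ toward the other. For $p=1/2$ this gives $\eta^*(z)=1/(1+e^{-2(a-\epsilon)z})$. This function is increasing, so (E2) holds. The measure $\nu$ has a positive continuous density on $(0,1)$, and so $V''<0$ everywhere. The limit in Item 2 is then positive at every prior, which shows that the exponent $1/(q+1)$ is sharp.

### 5.3 A Condition on the Densities

For smooth data, exceptional priors can sometimes be excluded without computing an attack.

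**Proposition 4.** *Suppose that $\mathbb P_0,\mathbb P_1$ have positive $C^1$ densities $\rho_0,\rho_1$. Suppose that there is a vector $e$ with $\partial_e\rho_0,\partial_e\rho_1\in L^1$ and*
$$\partial_e\log\rho_1(x)>\partial_e\log\rho_0(y)\qquad\text{whenever }\|x-y\|\le2\epsilon .$$
*Then every loss satisfying Assumption 1 and (10) is adversarially consistent for $\mathbb P_0,\mathbb P_1$.*

The proof is in Appendix C. As an example, take the Euclidean norm and $\rho_i(x)\propto e^{-W(x-m_i)}$, where $W\in C^2$ and $0\prec aI\preceq\nabla^2W\preceq LI$. For $e=m_1-m_0$, the two sides differ by at least $a\|e\|^2-2\epsilon L\|e\|$. Consistency therefore holds in every dimension and at every prior when $\epsilon<a\|m_1-m_0\|/(2L)$. For two one-dimensional Gaussians with equal variances and equal priors, this is the exact threshold found in [5, 7].

## 6 Conclusion

For each data distribution, the law $\mu$ determines whether a loss is adversarially consistent, how large the failure can be, and the best concave excess risk bound. The usual convex losses fail only at the corners of the adversarial Bayes risk, viewed as a function of the prior. When $\mu$ has atoms, we have computed $\omega$ exactly only at the values listed in Theorem 2. Between those values it is bounded below by monotonicity and above by $\Omega$, and an exact description remains open.

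## A Properties of the Conditional Risk: Proof of Lemma 1

For $\eta\ge1/2$ and $\alpha\ge0$,
$$C_\phi(\eta,-\alpha)-C_\phi(\eta,\alpha)=(2\eta-1)\big(\phi(-\alpha)-\phi(\alpha)\big)\ge0 .$$
So for $\eta\ge1/2$, the infimum defining $C_\phi^*(\eta)$ can be restricted to $\alpha\ge0$. Hence
$$\frac{D(\eta)}{w(\eta)}=\sup_{\alpha\ge0}\Big[\phi(0)-\phi(\alpha)-\frac{1-\eta}{\eta}\big(\phi(-\alpha)-\phi(0)\big)\Big].$$
Each bracket is non-decreasing in $\eta$, which proves Item 1.

For $\eta\ge1/2$, let $\alpha_N(\eta)$ be the smallest minimizer of $C_\phi(\eta,\cdot)$ on $[0,N]$. For $\eta<1/2$, put $\alpha_N(\eta)=-\alpha_N(1-\eta)$. The signs, the bound by $\phi(0)$, and the convergence follow from this definition and the identity $C_\phi(\eta,\alpha)=C_\phi(1-\eta,-\alpha)$.

It remains to check monotonicity on $[1/2,1]$. Let $1/2\le\eta_1<\eta_2$ and $0\le\alpha<a=\alpha_N(\eta_1)$. The difference
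$$C_\phi(\eta_2,\beta)-C_\phi(\eta_1,\beta)=(\eta_2-\eta_1)\big(\phi(\beta)-\phi(-\beta)\big)$$
is non-increasing in $\beta$. Therefore
$$C_\phi(\eta_2,\alpha)-C_\phi(\eta_2,a)\ge C_\phi(\eta_1,\alpha)-C_\phi(\eta_1,a)>0,$$
and so $\alpha_N(\eta_2)\ge a$. ∎

## B Existence of an Equilibrium: Proof of Lemma 2

Let $\sigma(\alpha)=\min\{1,\max\{0,(1+\alpha)/2\}\}$ and $\psi=(1-\sigma)^2$. The loss $\psi$ satisfies Assumption 1, and $\psi(-\alpha)=\sigma(\alpha)^2$. Hence
$$C_\psi(\eta,\alpha)=\eta(1-\eta)+(\sigma(\alpha)-\eta)^2,\qquad C_\psi^*(\eta)=\eta(1-\eta).$$
Apply Theorem 1 to $\psi$ and set $\eta^*=\sigma\circ f^*$. The equality in that theorem becomes
$$\begin{aligned}0={}&\int\big[(1-I_\epsilon(\eta^*)(x))^2-(1-\eta^*(z))^2\big]d\gamma_1\\&+\int\big[S_\epsilon(\eta^*)(x)^2-\eta^*(z)^2\big]d\gamma_0+\int(\eta^*-\eta')^2\,d\mathbb P'.\end{aligned}$$
All three integrands are non-negative, so each vanishes almost everywhere. The first two give (E2), and the third gives (E1). ∎

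## C Translating an Optimal Classifier: Proof of Proposition 4

Let $T=\{\eta^*=1/2\}$ and $s_i=\partial_e\log\rho_i\in L^1(\mathbb P_i)$. By Theorem 2, it suffices to show that $\mathbb P^*(T)=0$.

Let $E$ be either $\{\eta^*>1/2\}$ or $\{\eta^*\ge1/2\}$. By Lemma 3, $\mathbf 1_E$ minimizes $R^\epsilon$. Put $U_1=\{x:B(x)\not\subset E\}$ and $U_0=\{x:B(x)\cap E\ne\emptyset\}$. Then
$$R^\epsilon(\mathbf 1_{E+te})=\int_{U_1}\rho_1(x+te)\,dx+\int_{U_0}\rho_0(x+te)\,dx .$$
Since $\partial_e\rho_i\in L^1$, the difference quotients of $\rho_i$ in the direction $e$ converge in $L^1$. So this expression is differentiable at its minimum $t=0$. Setting the derivative to zero and using (E2), we get
$$\int s_1(x)\mathbf 1_{E^c}(z)\,d\gamma_1+\int s_0(x)\mathbf 1_E(z)\,d\gamma_0=0 .$$
Subtracting the identities for the two choices of $E$ gives
$$\int s_1(x)\mathbf 1_T(z)\,d\gamma_1=\int s_0(x)\mathbf 1_T(z)\,d\gamma_0.\tag{16}$$

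Let $k(z)=\min_{B(z)}s_1$. By hypothesis, $s_0(x)<k(z)\le s_1(x)$ whenever $\|x-z\|\le\epsilon$. By (E1), the measures $\mathbb P_0^*$ and $\mathbb P_1^*$ agree on $T$, so these two bounds show that $k$ is integrable on $T$. If $\mathbb P^*(T)>0$, then
$$\int s_0(x)\mathbf 1_T(z)\,d\gamma_0<\int_Tk\,d\mathbb P_0^*=\int_Tk\,d\mathbb P_1^*\le\int s_1(x)\mathbf 1_T(z)\,d\gamma_1,$$
which contradicts (16). ∎
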